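# Bounding the Return Discrepancy of Bidirectional Rollouts by Counting Draws

Claude

*Autonomous unpublished manuscript*

## Abstract

Bidirectional Model-based Policy Optimization (BMPO) simulates $k_1$ steps backward and $k_2$ steps forward from a real state. Its main guarantee bounds the error in the return with a model-error coefficient of $\max(k_1,k_2)$. The existing proof passes through three lemmas on distributions and a six-parameter comparison of occupancy measures. In this paper, we prove the same theorem, with the same constants, by one finite replacement argument and a count. The only property of total variation distance that we use is its definition. The count also recovers the six-parameter bound and identifies the best possible model-error coefficient.

## 1. Introduction

Model-based reinforcement learning trains a policy on simulated trajectories, so its guarantees depend on how far the simulated return can be from the real one. Janner et al. (2019) bounded this discrepancy for short forward rollouts branched from real states. Lai et al. (2020) added a backward model. They proved that a branch of total length $k_1+k_2$ is then charged for only $\max(k_1,k_2)$ steps of model error.

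Their proof tracks the distance between real and simulated distributions through time. It uses a forward recursion, a backward recursion, and an inequality relating joint and marginal distributions. The resulting estimates are summed over three ranges of time, specialized, and relaxed to the stated form.

In this paper, we read the bound as a count. Up to a factor $1-\gamma$, the return is the expected value of a single reward, taken at a geometric random time. To sample that reward, we leave the real state in only one direction. On the way we call a learned model at most $\max(k_1,k_2)$ times, and we call the old policy $\gamma^{k_1+k_2}/(1-\gamma)$ times on average. Correcting these calls one by one, and charging each its own error, gives exactly the BMPO bound. The complete proof is in Appendix A.

## 2. Related Work

Bounds on value error in terms of model error go back to the simulation lemma of Kearns and Singh (2002). Foster and Rakhlin (2023, Lemma 6.4) presented a layer-wise form of it. Lobel and Parr (2024) obtained a tight form under uniform error bounds by tracking the overlap of distributions. Zhu et al. (2026, Appendix D.3) compared forward trajectories through measurable maximal couplings.

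For branched rollouts, Hiraoka et al. (2021) refined the analysis of Janner et al. (2019) to account for multiple branches, and Fan and Ramadge (2020) modeled short branches by a smaller discount factor. In the bidirectional setting, Pan and Lin (2022) emphasized the error of the backward policy. Hu et al. (2026) bounded the error in latent state distributions under uniform one-step error bounds.

The closest work is Lai et al. (2020), which contains the only earlier proof of the full theorem that we know. The theorem is theirs, as is the insight that errors in the two directions do not add. Our two tools are also classical. Replacing one random step at a time is the hybrid argument (Goldwasser and Micali, 1984), the same telescoping that underlies the simulation lemma. Viewing discounting as a geometric time is standard (Puterman, 1994; Kakade and Langford, 2002). Our contribution is to combine them along a path leaving the branch point, which reduces the theorem to a count.

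## 3. Preliminaries

### 3.1 Reinforcement Learning

Consider a Markov decision process with standard Borel state and action spaces, dynamics $p(s'\mid s,a)$, a fixed initial distribution, a measurable reward with $|r|\le r_{\max}$, and a discount $\gamma\in[0,1)$. The return of a policy $\pi$ is

$$\eta[\pi]=\sum_{t\ge0}\gamma^t\,\mathbb E_\pi\, r(s_t,a_t),$$

where $\mathbb E_\pi$ refers to running $\pi$ under $p$. For that process, let $\tilde\pi_t$ be the conditional law of $a_t$ given $s_{t+1}$, and let $q_t$ be the conditional law of $s_t$ given $(s_{t+1},a_t)$. These are the true backward policy and the true backward dynamics. We allow them to depend on $t$.

The total variation distance is

$$D_{TV}(\mu\,\|\,\nu)=\frac12\sup_{|f|\le1}\Big|\int f\,d\mu-\int f\,d\nu\Big|. \tag{1}$$

### 3.2 Bidirectional Branched Rollouts

Fix integers $k_1,k_2\ge0$ and put $k=k_1+k_2$. A *bidirectional rollout* samples an *anchor* state $s_{k_1}$ and extends it backward to time $0$ and forward forever. Each extension step, called a *draw*, samples one output from a kernel evaluated at an input. The return of the rollout is $\sum_t\gamma^t\,\mathbb E\,r(s_t,a_t)$.

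We compare the two rollouts below, where $\hat p,\hat q$ are the learned models and $\pi_D$ is the old policy. In both, the anchor has the law of $s_{k_1}$ under $\pi$.

| Times | Output | Input | Real rollout | Branched rollout |
|---|---|---|---|---|
| $0\le t<k_1$ | $a_t$ | $s_{t+1}$ | $\tilde\pi_t$ | $\tilde\pi_t$ |
| | $s_t$ | $(s_{t+1},a_t)$ | $q_t$ | $\hat q$ |
| $k_1\le t<k$ | $a_t$ | $s_t$ | $\pi$ | $\pi$ |
| | $s_{t+1}$ | $(s_t,a_t)$ | $p$ | $\hat p$ |
| $t\ge k$ | $a_t$ | $s_t$ | $\pi$ | $\pi_D$ |
| | $s_{t+1}$ | $(s_t,a_t)$ | $p$ | $p$ |

By the definition of $\tilde\pi_t$ and $q_t$, the real rollout gives each triple $(s_t,a_t,s_{t+1})$ its law under $\pi$. Its return is therefore $\eta[\pi]$. The return of the branched rollout is $\eta^{\mathrm{branch}}[\pi]$.

This is the scheme analyzed in Appendix A of Lai et al. (2020). The exact backward policy is the hypothesis $\epsilon_\pi^{\mathrm{back}}=0$ of their Theorem A.1. The common anchor law is implicit in their Lemma A.1, where both recursions start from zero state error at time $k_1$. Section 6.3 shows that the theorem fails without either condition.

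## 4. Counting Framework

Take any two bidirectional rollouts with the same anchor time and anchor law. If a draw $d$ uses the kernel $K_d$ in the first and $\hat K_d$ in the second, its *cost* is

$$\delta_d=\mathbb E_x\,D_{TV}\big(K_d(\cdot\mid x)\,\|\,\hat K_d(\cdot\mid x)\big),$$

where the input $x$ is distributed as in the first rollout.

The *path* $P_t$ is the finite list of draws leading from the anchor to $(s_t,a_t)$. Their outputs, in order, are

$$a_{k_1-1},s_{k_1-1},\dots,a_t,s_t\quad(t<k_1),\qquad\quad a_{k_1},s_{k_1+1},\dots,s_t,a_t\quad(t\ge k_1).$$

In particular, $P_{k_1}$ consists of the draw of $a_{k_1}$ alone.

Finally, $T$ is a random time with $\Pr(T=t)=(1-\gamma)\gamma^t$, so that $\Pr(T\ge t)=\gamma^t$. We use the convention $0^0=1$.

## 5. Theoretical Analysis

We begin with two arbitrary rollouts, whose returns are controlled by the expected cost of a single path.

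**Lemma 1 (Path Cost Bound).** *The returns $\eta_1,\eta_2$ of two bidirectional rollouts with the same anchor time and anchor law satisfy*

$$|\eta_1-\eta_2|\le\frac{2r_{\max}}{1-\gamma}\;\mathbb E\sum_{d\in P_T}\delta_d. \tag{2}$$

*Proof.* See Appendix A.1.

For the real and branched rollouts, counting the terms of (2) gives Theorem 5.1 of Lai et al. (2020). As in their proof, $\epsilon_m$ is a common bound on the two model errors.

**Theorem 1 (BMPO Return Discrepancy Bound).** *Suppose that $\sup_s D_{TV}(\pi(\cdot\mid s)\,\|\,\pi_D(\cdot\mid s))\le\epsilon_\pi$ and that, for every $t$,*

$$\mathbb E_\pi D_{TV}\big(p(\cdot\mid s_t,a_t)\,\|\,\hat p(\cdot\mid s_t,a_t)\big)\le\epsilon_m,$$

$$\mathbb E_\pi D_{TV}\big(q_t(\cdot\mid s_{t+1},a_t)\,\|\,\hat q(\cdot\mid s_{t+1},a_t)\big)\le\epsilon_m.$$

*Then*

$$\big|\eta[\pi]-\eta^{\mathrm{branch}}[\pi]\big|\le2r_{\max}\left[\frac{\gamma^{k_1+k_2+1}\epsilon_\pi}{(1-\gamma)^2}+\frac{\gamma^{k_1+k_2}\epsilon_\pi}{1-\gamma}+\frac{\max(k_1,k_2)\,\epsilon_m}{1-\gamma}\right]. \tag{3}$$

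*Proof.* See Appendix A.2.

The proof is shorter than the original because it only compares experiments that differ in one draw. The input of that draw has the same law in both experiments, so there is no inherited error to track. One comparison then serves for states and actions, in both directions, inside and outside the branch. Lemmas B.1–B.3 of Lai et al. are not needed, and neither is the three-range summation of their Lemma A.1.

The general tools of Section 2 would also require more. A coupling proof must construct a joint process from measurable maximal couplings. The overlap argument assumes uniform model errors, whereas Theorem 1 assumes only expected errors. The usual simulation lemma compares forward chains with a common start, so it would have to be proved and then adapted to each side of the anchor.

## 6. Discussion

This section is not needed for Theorem 1. It addresses three questions: 1) Does the count recover the more general lemma of Lai et al.? 2) What is the best model-error coefficient? 3) Are the two conditions of Section 3.2 necessary?

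### 6.1 Comparison with the General Bound

Label the three time ranges of the table "back", "for" and "pre". Suppose that in each range the action draws cost at most $\epsilon_\pi^{\bullet}$ and the state draws at most $\epsilon_m^{\bullet}$, where $\bullet$ is the label.

The path $P_T$ runs backward with probability $1-\gamma^{k_1}$ and forward otherwise. For $t\ge k$, it draws $a_t$ with probability $\gamma^t$ and $s_{t+1}$ with probability $\gamma^{t+1}$. Lemma 1 therefore gives

$$|\eta_1-\eta_2|\le\frac{2r_{\max}}{1-\gamma}\Big[(1-\gamma^{k_1})k_1(\epsilon_m^{\mathrm{back}}+\epsilon_\pi^{\mathrm{back}})+\gamma^{k_1}k_2(\epsilon_m^{\mathrm{for}}+\epsilon_\pi^{\mathrm{for}})+\frac{\gamma^k(\epsilon_\pi^{\mathrm{pre}}+\gamma\epsilon_m^{\mathrm{pre}})}{1-\gamma}\Big].$$

This implies their Lemma 5.1, which is the same bound with $(1-\gamma^{k_1})\epsilon_\pi^{\mathrm{back}}+\gamma^{k_1}\epsilon_\pi^{\mathrm{for}}$ added inside the bracket.

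### 6.2 Model Error

Let $M$ and $N$ be the numbers of learned-model draws and $\pi_D$ draws on $P_T$. The backward draw of $s_{j-1}$ lies on $P_T$ exactly when $T<j$. The forward draw of $s_j$ lies on it exactly when $T\ge j$. By Lemma 1, we may thus replace $\max(k_1,k_2)$ in (3) by

$$\mathbb EM=\sum_{j=1}^{k_1}(1-\gamma^j)+\sum_{j=k_1+1}^{k}\gamma^j.$$

A two-sided version of the two-state example of Lobel and Parr (2024) shows that this coefficient is optimal. Let states and actions lie in $\{-1,1\}$, with $s_0=1$, next state $\min(s,a)$, and reward $r_{\max}\min(s,a)$. Let $\pi$ always play $1$. We may take $\tilde\pi_t$ to play $1$ and $q_t$ to copy the next state.

Let each learned model output $-1$ with probability $\epsilon_m$ and otherwise follow the true kernel. Let $\pi_D$ play $-1$ with probability $\epsilon_\pi$. The hypotheses of Theorem 1 hold. The branched reward at time $T$ is $r_{\max}$ if none of these faults occurs on $P_T$, and $-r_{\max}$ otherwise. Hence

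$$\eta[\pi]-\eta^{\mathrm{branch}}[\pi]=\frac{2r_{\max}}{1-\gamma}\,\mathbb E\big[1-(1-\epsilon_m)^M(1-\epsilon_\pi)^N\big].$$

Since $\mathbb E(M+N)^2<\infty$, the expectation equals $\epsilon_m\mathbb EM+\epsilon_\pi\mathbb EN-O((\epsilon_m+\epsilon_\pi)^2)$ for fixed $\gamma,k_1,k_2$. So neither coefficient can be lowered in a bound linear in the errors.

### 6.3 Role of the Assumptions

**Backward policy.** Take one state, actions $\pm1$, reward $r=a$, and $k_1=1$. Let $\pi=\pi_D$ always play $1$, so that (3) has right side zero. A backward policy that plays $-1$ changes the return by $2$. An inexact backward policy must therefore be charged, as Pan and Lin (2022) argued, and Section 6.1 does so.

**Anchor law.** Start in state $0$, from which action $a\in\{-1,1\}$ leads to the absorbing state $a$. Let $r=s$, $\gamma=1/2$, $k_1=1$ and $k_2=2$, with exact models. Let $\pi$ be uniform and let $\pi_D$ always play $1$. Then $\epsilon_\pi=1/2$, $\eta[\pi]=0$, and the right side of (3) is $1/2$. An anchor generated by $\pi_D$ gives branched return $1$, violating the bound.

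Unequal anchor laws can be handled by treating the anchor as one more draw, with empty input, at the head of every path. This adds their total variation distance to the sum in (2).

## 7. Conclusion

We have proved the BMPO return discrepancy bound by counting the inexact draws needed to sample one reward. The model term counts calls to a learned model, and the two policy terms together count calls to the old policy. Evaluating the count exactly gives the optimal linear bound.

## References

- Fan, T.-H. and Ramadge, P. J. A contraction approach to model-based reinforcement learning. arXiv:2009.08586, 2020.
- Foster, D. J. and Rakhlin, A. Foundations of reinforcement learning and interactive decision making. arXiv:2312.16730, 2023.
- Goldwasser, S. and Micali, S. Probabilistic encryption. *Journal of Computer and System Sciences*, 28, 1984.
- Hiraoka, T., Imagawa, T., Tangkaratt, V., Osa, T., Onishi, T. and Tsuruoka, Y. Meta-model-based meta-policy optimization. *ACML*, 2021.
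- Hu, X., Liu, Y., Xia, L., Xie, W., Tang, B. and Chen, L. Information bottleneck encoded bidirectional latent world model for predictive control. arXiv:2612.08855, 2026.
- Janner, M., Fu, J., Zhang, M. and Levine, S. When to trust your model: Model-based policy optimization. *NeurIPS*, 2019.
- Kakade, S. and Langford, J. Approximately optimal approximate reinforcement learning. *ICML*, 2002.
- Kearns, M. and Singh, S. Near-optimal reinforcement learning in polynomial time. *Machine Learning*, 49, 2002.
- Lai, H., Shen, J., Zhang, W. and Yu, Y. Bidirectional model-based policy optimization. *ICML*, 2020. arXiv:2007.01995.
- Lobel, S. and Parr, R. An optimal tightness bound for the simulation lemma. *Reinforcement Learning Conference*, 2024.
- Pan, Y. and Lin, F. Backward imitation and forward reinforcement learning via bi-directional model rollouts. arXiv:2208.02434, 2022.
- Puterman, M. L. *Markov Decision Processes*. Wiley, 1994.
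- Zhu, H., Chen, Q., Kou, Z., Li, W., Wang, F., Cao, Y., Su, X. and Chen, Y. Dual-Frontier: When can an agent trust its world model? arXiv:2609.26293, 2026.

## Appendix A. Performance Guarantee

### A.1 Proof of Lemma 1

Fix $t$ and number the draws of $P_t$ as $1,\dots,n$, starting from the anchor. Let $h_i$ be the expected value of $r(s_t,a_t)$ when draws $1,\dots,i$ use the kernels of the first rollout and the remaining draws use those of the second. Then $h_n$ and $h_0$ are the expected time-$t$ rewards of the two rollouts.

The experiments defining $h_i$ and $h_{i-1}$ differ only in draw $i$. In both, all earlier draws follow the first rollout, so the input $x$ of draw $i$ has its law in that rollout. The later draws use the same kernels in both. Hence, given $x$ and the output $y$ of draw $i$, the expected reward is the same function $f(x,y)$, with $|f|\le r_{\max}$. By (1),

$$|h_i-h_{i-1}|=\Big|\mathbb E_x\int f(x,y)\,\big(K_i-\hat K_i\big)(dy\mid x)\Big|\le2r_{\max}\,\delta_i.$$

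Thus the expected time-$t$ rewards differ by at most $2r_{\max}\sum_{d\in P_t}\delta_d$. Multiplying by $\gamma^t=\Pr(T=t)/(1-\gamma)$ and summing over $t$ gives (2). $\qquad\blacksquare$

### A.2 Proof of Theorem 1

Apply Lemma 1 with the real rollout first. A learned-model draw costs at most $\epsilon_m$, a $\pi_D$ draw costs at most $\epsilon_\pi$, and every other draw costs nothing.

A path runs in one direction, so it contains at most $\max(k_1,k_2)$ learned-model draws. For $t\ge k$, the path $P_T$ contains the $\pi_D$ draw of $a_t$ with probability $\Pr(T\ge t)=\gamma^t$. Therefore

$$\big|\eta[\pi]-\eta^{\mathrm{branch}}[\pi]\big|\le\frac{2r_{\max}}{1-\gamma}\Big[\max(k_1,k_2)\,\epsilon_m+\epsilon_\pi\sum_{t\ge k}\gamma^t\Big].$$

Since $\sum_{t\ge k}\gamma^t=\gamma^k+\gamma^{k+1}/(1-\gamma)$, this is (3). $\qquad\blacksquare$
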